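\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\title{Exact Signal-by-Signal Coherence Analysis\\ of Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Iterative hard thresholding (IHT) is one of the cheapest methods for finding a $k$-sparse solution of an underdetermined system $y=\Phi x$. Its known guarantees in terms of the coherence $\mu$ stop at $k\mu\approx 1/3$ and give the global convergence factor $3k\mu$. We determine its worst-case behavior separately for each signal. An explicit recursion on the magnitudes of the coefficients bounds the error and the set of missed coefficients at every iteration. When $k\mu\le 1/2$, one matrix attains these bounds at all iterations. It follows that IHT succeeds when $(k+2\kappa)\mu<1$, where $\kappa\in[0,k]$ measures the flatness of the small coefficients. For geometrically decaying signals this triples the known range of sparsity. The error is $O((k\mu)^t)$ from the first iteration, and the term proportional to $k$ in Maleki's iteration count disappears. For Gaussian, uniform and Laplace coefficients the sharp limits on $k\mu$ are $0.616\ldots$, $(\sqrt5-1)/2$ and $0.636\ldots$. All three exceed the limit $1/2$ of $\ell_1$ minimization and of iterative soft thresholding.
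\end{abstract}

\section{Introduction}

Many problems in signal processing and statistics ask for a sparse vector $x_o\in\mathbb{R}^N$ given $y=\Phi x_o\in\mathbb{R}^n$, where $n<N$. Three standard approaches are $\ell_1$ minimization, greedy methods such as orthogonal matching pursuit (OMP), and iterative hard or soft thresholding (IHT, IST). A thresholding step costs little more than one multiplication by $\Phi$ and one by $\Phi^T$. It is therefore important to know when these algorithms succeed and how many steps they take.

We use the following notation. The vector $x_o$ has exactly $k\ge2$ nonzero entries. They are indexed by $S=\{1,\dots,k\}$, and their magnitudes $a_i=|x_o(i)|$ satisfy $a_1\ge\dots\ge a_k>0$. Their mean magnitude is $\bar a=\|x_o\|_1/k$. Given $\mu>0$, we call a real $n\times N$ matrix $\Phi$ with $N>\max(n,k)$ \emph{admissible} if its columns $\phi_i$ have unit $\ell_2$ norm and its coherence is at most $\mu$:
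\[
|\langle\phi_i,\phi_j\rangle|\le\mu\qquad(i\ne j).
\]
When we range over admissible matrices, $n$ and $N$ may vary and $x_o$ is padded with zeros. The benchmark for coherence results is the following theorem of \cite{DoEl03,Tr04}.

\begin{thm}
If $(2k-1)\mu<1$, then $\ell_1$ minimization and OMP recover $x_o$ for every admissible $\Phi$.
\end{thm}

Maleki \cite{Ma09} proved that if $k\mu<1/3.1$ and $a_i/a_{i+1}<3^{\ell_i-4}$, then IHT finds $S$ within $\sum_i\ell_i+k$ steps and afterwards converges exponentially. This count exceeds $5k-4+\log_3(a_1/a_k)$. The strongest coherence result we know for the same algorithm is that of Wang et al.\ \cite[Theorem 3]{WaZe15}: if $3k\mu<1$, then the iterates started at zero satisfy
\begin{equation}\label{eq:wang}
\|x^t-x_o\|_1\le(3k\mu)^t\|x_o\|_1 .
\end{equation}
In this paper we improve the condition, the rate and the number of steps, without changing the algorithm. For $k\mu\le1/2$ we find the exact worst case for every signal.

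Section \ref{sec:alg} defines the algorithms and states the results. Section \ref{sec:conv} proves convergence, Section \ref{sec:sharp} constructs the extremal matrices, and Section \ref{sec:random} treats random coefficients. Section \ref{sec:disc} compares the results with earlier work, and Section \ref{sec:concl} concludes.

\section{Iterative Thresholding Algorithms}\label{sec:alg}

\subsection{The Iteration}
Both algorithms start from $x^0=0$, form
\[
z^t=x^t+\Phi^T(y-\Phi x^t),
\]
and threshold $z^t$ to obtain $x^{t+1}$. Write $w^t=x_o-x^t$ for the error. Since the columns have unit norm,
\begin{equation}\label{eq:z}
z^t(i)=x_o(i)+\sum_{j\ne i}\langle\phi_i,\phi_j\rangle\,w^t(j).
\end{equation}

\subsection{Thresholding Policy}
As in \cite{Ma09,BlDa09}, the sparsity $k$ is known. Let $\lambda_t$ be the $(k+1)$th largest magnitude in $z^t$. IST sets $x^{t+1}(i)=\mathrm{sgn}(z^t(i))(|z^t(i)|-\lambda_t)_+$. IHT selects an \emph{active set} $I^{t+1}$ of $k$ largest entries of $z^t$ in magnitude, keeps those entries, and sets the others to zero.

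Ties may be broken arbitrarily. Our convergence results use only that $|I^{t+1}|\le k$ and that $I^{t+1}$ contains every $i$ with $|z^t(i)|>\lambda_t$. They therefore also cover the convention of \cite{Ma09}, which discards all entries of magnitude $\lambda_t$.

The \emph{identification time} $T$ of IHT is the least $t\ge1$ such that $I^{t'}=S$ for all $t'\ge t$. If there is no such $t$, then $T=\infty$, and $x^t$ does not converge to $x_o$.

\subsection{Main Results}
Put $c=k\mu$ and
\[
\kappa=\max\Big\{\frac{a_r+\dots+a_k}{a_r}\ :\ r\in S,\ a_r\le2\mu\|x_o\|_1\Big\},
\]
with $\kappa=0$ if no $r$ qualifies. Note that $\kappa\le k$.

\begin{thm}\label{thm:main}
Suppose that $\rho:=(k+2\kappa)\mu<1$. Let
\[
C=e^2\,\frac{1-c}{1-3c}\quad\text{if }c<\tfrac13,\qquad C=e^{2/(1-\rho)}\quad\text{otherwise}.
\]
Then for every admissible $\Phi$ and every $t\ge0$, IHT satisfies
\[
\|x^t-x_o\|_1\le\Delta_t:=\min\{\rho^t,\ C(k\mu)^t\}\,\|x_o\|_1,
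\]
and $I^{t+1}$ contains every $i\in S$ with $a_i>2\mu\Delta_t$. In particular,
\begin{equation}\label{eq:time}
T\le1+\frac{\log(2C\bar a/a_k)}{\log(1/(k\mu))}.
\end{equation}
\end{thm}

Three special cases show the gain.
\begin{itemize}
\item Under Maleki's hypothesis $c<1/3.1$ we have $C\le21e^2$, so
$T\le 6.1+\log_{3.1}(\bar a/a_k)$. No term proportional to $k$ remains.
\item If $(3k-2)\mu<1$, then $2c<1$, so $r=1$ does not qualify and $\kappa\le k-1$. The theorem then applies to every signal. Its range thus contains that of \eqref{eq:wang}.
\item If $a_i\ge\omega a_{i+1}$ for all $i<k$ and some $\omega>1$, then $\kappa<\omega/(\omega-1)$. It suffices that $k\le\mu^{-1}-2\omega/(\omega-1)$. For $\omega=2$ this reads $k\le\mu^{-1}-4$.
\end{itemize}

Theorem \ref{thm:main} comes from an exact description of the worst case. Set $W_0=\|x_o\|_1$ and $u_0(i)=a_i$ for $i\in S$, and define
\begin{equation}\label{eq:rec}
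\begin{aligned}
M_{t+1}&=\{i\in S:\ a_i+\mu u_t(i)\le2\mu W_t\},\\
u_{t+1}(i)&=\begin{cases}a_i,&i\in M_{t+1},\\ \mu\,(W_t-u_t(i)),&i\in S\setminus M_{t+1},\end{cases}\\
W_{t+1}&=\sum_{i\in S}u_{t+1}(i)+|M_{t+1}|\,\mu W_t .
\end{aligned}
\end{equation}
This recursion involves only $\mu$ and the magnitudes, and costs $O(k)$ operations per step. Let $T^*=\inf\{t\ge1:M_t=\emptyset\}$.

\begin{thm}\label{thm:exact}
(a) For every admissible $\Phi$ and every $t\ge1$, IHT satisfies
\begin{equation}\label{eq:comp}
\|x^t-x_o\|_1\le W_t\qquad\text{and}\qquad S\setminus I^t\subseteq M_t .
\end{equation}

(b) Let $k\mu\le1/2$. There is an admissible $\Phi$, depending only on $k$, $\mu$ and the signs of $x_o$, on which IHT with ties resolved in favor of the larger index gives equality in both parts of \eqref{eq:comp} for all $t\ge1$. The maximum of $T$ over all admissible matrices and tie-breaking rules equals $T^*$. IHT converges to $x_o$ for all of them if and only if $T^*<\infty$.

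(c) Let $k\mu\le1/2$. Then
\[
T^*>\frac{\log(\bar a/a_k)}{\log(1/((k-1)\mu))}.
\]
Moreover, $T^*=\infty$ if some $r\in S$ satisfies
\begin{equation}\label{eq:fail}
(1+\mu)a_r\le2\mu\|x_o\|_1\quad\text{and}\quad
\Big(k-1+\frac{2}{1+\mu}\cdot\frac{a_r+\dots+a_k}{a_r}\Big)\mu\ge1 .
\end{equation}
\end{thm}

Part (c) shows that, for $k\mu\le1/2$, the closed forms in Theorem \ref{thm:main} lose little on any signal. The condition $\rho<1$ is necessary up to factors $1+O(1/k)$. The bound \eqref{eq:time} is attained up to its additive term and the replacement of $k$ by $k-1$.

We next consider typical signals. Let $X>0$ be a random variable with a continuous distribution function and finite mean $m$. Put
\[
h(s)=\mathbb{E}[X\mathbf{1}_{\{X\le s\}}],\qquad
\Psi(c)=c+2c\max_{0<s\le2cm}\frac{h(s)}{s}.
\]
The function $h(s)/s$ is continuous, is at most $1$, and tends to $0$ as $s\to0$. Hence $\Psi$ is continuous and strictly increasing, with $\Psi(c)\le3c$ and $\Psi(1)>1$. Let $c_X\in[1/3,1)$ be the solution of $\Psi(c_X)=1$.

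\begin{thm}\label{thm:random}
Let $X_1,X_2,\dots$ be independent copies of $X$. For each $k$, let the nonzero entries of $x_o$ have the magnitudes $X_1,\dots,X_k$ and arbitrary signs. Let $\mu=\mu_k$ satisfy $k\mu_k\to c_\infty>0$. Almost surely, the following hold for all large $k$.

(a) If $c_\infty<c_X$, then IHT converges to $x_o$ for every admissible $\Phi$.

(b) Assume that $c_X<1/\sqrt3$, or that $X$ has a nonincreasing density on $(0,\infty)$ and $c_X\le0.64$. If $c_\infty>c_X$, then there is an admissible $\Phi$ on which a fraction of $S$ bounded away from zero never enters the active set, however ties are broken.

In particular, the sharp thresholds for three standard laws are as follows.
\begin{center}
\begin{tabular}{lll}
law of the coefficients & equation for $c_X$ & value\\ \hline
centered Gaussian & $c=e^{-4c^2/\pi}$ & $0.616\ldots$\\
uniform on $[-1,1]$ & $c=1-c^2$ & $0.618\ldots$\\
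centered Laplace & $c=(1+2c)e^{-2c}$ & $0.636\ldots$
\end{tabular}
\end{center}
\end{thm}

Neither $\ell_1$ minimization nor IST can profit from the magnitudes in this way. Also, the range obtained above for geometric decay is optimal up to an additive constant in $k$.

\begin{prop}\label{prop:limits}
The following hold for every $x_o$.

(a) If $(2k-1)\mu\ge1$, there is an admissible $\Phi$ for which $x_o$ is not the unique $\ell_1$ minimizer and IST does not converge to $x_o$.

(b) If $(k-1)\mu\ge1$, there is an admissible $\Phi$ for which IHT does not converge to $x_o$.
\end{prop}

The assertion about $\ell_1$ minimization is known \cite{CaWaXu10,HeDrSo16} and is included for comparison.

\section{Proof of Convergence for the IHT Algorithm}\label{sec:conv}

This section proves Theorem \ref{thm:exact}(a) and Theorem \ref{thm:main}. We write
\[
\sigma(s)=\sum_{i\in S:\ a_i\le s}a_i .
\]
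The first lemma collects the properties of \eqref{eq:rec} that we need.

\begin{lem}\label{lem:basic}
For every $t\ge0$:
\begin{enumerate}
\item[(i)] $0<u_t(i)\le a_i$ for all $i\in S$, and $\sum_iu_t(i)\le W_t$;
\item[(ii)] $\{i:(1+\mu)a_i\le2\mu W_t\}\subseteq M_{t+1}\subseteq\{i:a_i\le2\mu W_t\}$;
\item[(iii)] $(c-\mu)W_t\le W_{t+1}-\sum_{i\in M_{t+1}}a_i\le cW_t$;
\item[(iv)] if $c\le1/2$ and $M_{t+1}=\emptyset$, then $M_{t+2}=\emptyset$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Statement (i) holds at $t=0$. If it holds at $t$, then $u_t(i)<W_t$ because $k\ge2$. For $i\in S\setminus M_{t+1}$ this gives
\begin{equation}\label{eq:found}
0<u_{t+1}(i)\le\mu W_t\le2\mu W_t-\mu u_t(i)<a_i,
\end{equation}
so (i) holds at $t+1$. Statement (ii) follows from (i). The middle term in (iii) equals $cW_t-\mu\sum_{i\in S\setminus M_{t+1}}u_t(i)$, so (iii) also follows from (i). Under the assumptions of (iv), statement (iii) and \eqref{eq:found} give $2\mu W_{t+1}\le\mu W_t<a_i$ for all $i\in S$. Now apply (ii).
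\end{IEEEproof}

The individual errors $|w^t(i)|$ need not be bounded by $u_t(i)$. The quantities that can be compared are the total error and the total error with one coordinate left out.

\begin{lem}\label{lem:comp}
For every admissible $\Phi$ and every $t\ge0$,
\begin{equation}\label{eq:ind}
\|w^t\|_1\le W_t,\qquad \|w^t\|_1-|w^t(i)|\le W_t-u_t(i)\quad(i\in S),
\end{equation}
and $S\setminus I^{t+1}\subseteq M_{t+1}$. In particular, Theorem \ref{thm:exact}(a) holds.
\end{lem}

\begin{IEEEproof}
At $t=0$, \eqref{eq:ind} holds with equality. Assume it at time $t$. By \eqref{eq:z},
\begin{equation}\label{eq:zb}
|z^t(i)-x_o(i)|\le\mu(W_t-u_t(i))\quad(i\in S),\qquad |z^t(j)|\le\mu W_t\quad(j\notin S).
\end{equation}
At most $k$ entries of $z^t$ exceed $\mu W_t$ in magnitude, so $\lambda_t\le\mu W_t$. If $i\in S\setminus M_{t+1}$, then
\[
|z^t(i)|\ge a_i-\mu W_t+\mu u_t(i)>\mu W_t,
\]
and so $i\in I^{t+1}$. This proves $S\setminus I^{t+1}\subseteq M_{t+1}$.

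Since $|I^{t+1}|\le k$, there is an injection $\pi:I^{t+1}\setminus S\to S\setminus I^{t+1}$. For $i\in S$, let $f(i)=|w^{t+1}(j)|$ if $i=\pi(j)$, and let $f(i)=0$ if $i$ is not in the range of $\pi$. Put
\[
g(i)=|w^{t+1}(i)|+f(i),\qquad \bar f(i)=\mu W_t\mathbf{1}_{\{i\in M_{t+1}\}},\qquad \bar g(i)=u_{t+1}(i)+\bar f(i).
\]
The range of $\pi$ lies in $M_{t+1}$, so $f\le\bar f$ by \eqref{eq:zb}. We also have $g\le\bar g$, by \eqref{eq:zb} and the following three cases.
\begin{itemize}
\item If $i\notin M_{t+1}$, then $i$ is active, $f(i)=0$, and $g(i)\le\mu(W_t-u_t(i))=\bar g(i)$.
\item If $i\in M_{t+1}$ is active, then $f(i)=0$ and $g(i)\le\mu W_t\le\bar g(i)$.
\item If $i\in M_{t+1}$ is not active, then $g(i)=a_i+f(i)\le\bar g(i)$.
\end{itemize}
The error $w^{t+1}$ vanishes outside $S\cup I^{t+1}$. Therefore
\begin{align*}
\|w^{t+1}\|_1&=\sum_{l\in S}g(l)\le\sum_{l\in S}\bar g(l)=W_{t+1},\\
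\|w^{t+1}\|_1-|w^{t+1}(i)|&=f(i)+\sum_{l\in S\setminus\{i\}}g(l)\le\bar f(i)+\sum_{l\in S\setminus\{i\}}\bar g(l)=W_{t+1}-u_{t+1}(i).
\end{align*}
This is \eqref{eq:ind} at time $t+1$.
\end{IEEEproof}

We now bound $W_t$ by a scalar sequence. The next lemma shows that all the missed coefficients together cost only a constant factor over the whole run.

\begin{lem}\label{lem:scalar}
Let $V_0=\|x_o\|_1$ and $V_{t+1}=cV_t+\sigma(2\mu V_t)$. If $\rho<1$, then $V_t\le\Delta_t$ for all $t\ge0$.
\end{lem}

\begin{IEEEproof}
For $0<s\le2\mu V_0$ we have $\sigma(s)\le\kappa s$. Indeed, if $\sigma(s)>0$ and $r$ is the least index with $a_r\le s$, then $\sigma(s)=a_r+\dots+a_k\le\kappa a_r\le\kappa s$. By induction, $0<V_{t+1}\le\rho V_t$. This gives $V_t\le\rho^tV_0$.

For the other bound, put
\[
s_t=2\mu V_t,\qquad r_t=\frac{\sigma(s_t)}{ks_t}\in[0,1],\qquad p_t=\frac1k\,\big|\{i\in S:s_{t+1}<a_i\le s_t\}\big| .
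\]
The sequence $s_t$ decreases to zero. Hence $\sum_tp_t\le1$, and $r_t=0$ for all large $t$. The recursion reads $s_{t+1}=c(1+2r_t)s_t$, so it suffices to show that $\Pi:=\prod_{t\ge0}(1+2r_t)\le C$. From $\sigma(s_t)\le kp_ts_t+\sigma(s_{t+1})$ we get
\begin{equation}\label{eq:r}
r_t\le p_t+\frac{s_{t+1}}{s_t}\,r_{t+1}.
\end{equation}
Using $s_{t+1}/s_t\le\rho$ and summing, we obtain $\sum_tr_t\le1/(1-\rho)$. Thus $\Pi\le e^{2/(1-\rho)}$.

Now let $c<1/3$. Substituting $s_{t+1}/s_t=c(1+2r_t)$ in \eqref{eq:r} gives
\begin{equation}\label{eq:r2}
r_t(1-2cr_{t+1})\le p_t+cr_{t+1},
\end{equation}
or equivalently $(1+2r_t)(1-2cr_{t+1})\le1+2p_t$. Let $Q_t=\prod_{j\ge t}(1-2cr_j)\in(0,1]$. Multiplying over $t$ yields $\Pi\,Q_1\le e^2$.

To bound $Q_1$ from below, put $q_t=r_tQ_{t+1}$. Multiplying \eqref{eq:r2} by $Q_{t+2}\le1$ gives $q_t\le p_t+cq_{t+1}$, so $\sum_tq_t\le1/(1-c)$. Since $Q_{t+1}-Q_t=2cq_t$ and $Q_t=1$ for large $t$,
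\[
Q_1\ge Q_0=1-2c\sum_{t\ge0}q_t\ge\frac{1-3c}{1-c}.
\]
Hence $\Pi\le e^2(1-c)/(1-3c)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:basic}(ii) and (iii), $W_{t+1}\le cW_t+\sigma(2\mu W_t)$. The right side is nondecreasing in $W_t$, so $W_t\le V_t$ by induction. Lemmas \ref{lem:comp} and \ref{lem:scalar} give $\|w^t\|_1\le W_t\le\Delta_t$. If $a_i>2\mu\Delta_t$, then $i\notin M_{t+1}$ by Lemma \ref{lem:basic}(ii), and so $i\in I^{t+1}$. Finally, $2\mu\Delta_{t-1}\le2Cc^t\bar a$. Thus $I^t=S$ for every $t\ge1$ with $2Cc^t\bar a<a_k$, which proves \eqref{eq:time}.
\end{IEEEproof}

\section{Proof of Sharpness}\label{sec:sharp}

All our constructions use two reductions.

First, we may choose the signs of $x_o$. If $D$ is diagonal with entries $\pm1$, replacing $(\Phi,x_o)$ by $(\Phi D,Dx_o)$ replaces $x^t$ by $Dx^t$. It changes neither the active sets nor admissibility.

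Second, it is enough to specify a positive semidefinite matrix $G$ with unit diagonal and off-diagonal entries in $[-\mu,\mu]$. Let $\Sigma_d$ be the $d\times(d+1)$ matrix whose columns are the unit vertices of a regular simplex. These columns sum to zero and have pairwise inner products $-1/d$. For $d\ge1/\mu$, the block diagonal matrix $\Phi=G^{1/2}\oplus\Sigma_d$ is admissible. The vectors $z^t$ and $x^t$ vanish on the appended coordinates for all $t$, so we ignore those coordinates.

To define the extremal matrix, let $B_0=\{k+1,\dots,2k\}$ and $B_1=\{2k+1,\dots,3k\}$. Let $G$ be the $3k\times3k$ matrix with unit diagonal and, for $i\ne j$,
\begin{equation}\label{eq:G}
G_{ij}=\begin{cases}\mu,&\text{if }i,j\in B_0\text{ or }i,j\in B_1,\\-\mu,&\text{otherwise.}\end{cases}
\end{equation}

\begin{lem}\label{lem:psd}
If $c\le1/2$, then $G$ is positive semidefinite.
\end{lem}

\begin{IEEEproof}
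Let $v\in\mathbb{R}^{3k}$ have coordinate sums $\xi,\zeta_0,\zeta_1$ on $S,B_0,B_1$, and put $\zeta=\zeta_0+\zeta_1$. By the Cauchy--Schwarz inequality,
\begin{align*}
v^TGv&=(1+\mu)\|v_S\|_2^2+(1-\mu)\|v_{B_0\cup B_1}\|_2^2+2\mu(\zeta_0^2+\zeta_1^2)-\mu(\xi+\zeta)^2\\
&\ge\frac1k\Big[(1+\mu-c)\,\xi^2-2c\,\xi\zeta+\frac{1-\mu}{2}\,\zeta^2\Big].
\end{align*}
The last form is nonnegative because $(1+\mu-c)(1-\mu)\ge(\frac12+\mu)(1-\mu)\ge\frac12\ge2c^2$.
\end{IEEEproof}

On this matrix the false entries of IHT alternate between the two blocks. We write $B_t$ for $B_{t\bmod2}$.

\begin{lem}\label{lem:traj}
Let $c\le1/2$ and $x_o\ge0$. Run IHT with the Gram matrix \eqref{eq:G}, resolving ties in favor of the larger index. Then for every $t\ge0$ the error $w^t$ is nonnegative, is supported on $S\cup B_t$, equals $u_t$ on $S$, and satisfies $\|w^t\|_1=W_t$. Moreover, $S\setminus I^{t+1}=M_{t+1}$.
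\end{lem}

\begin{IEEEproof}
The description of $w^t$ is correct at $t=0$. Assume it at time $t$. Put $U=\sum_iu_t(i)>0$ and $F=W_t-U\ge0$. By \eqref{eq:z},
\[
z^t(j)=\begin{cases}
a_j-\mu(W_t-u_t(j)),&j\in S,\\
-\mu W_t,&j\in B_{t+1},\\
-\mu U+\mu(F-w^t(j)),&j\in B_t .
\end{cases}
\]
The entries in $S\setminus M_{t+1}$ exceed $\mu W_t$. Those in $M_{t+1}$ lie in $(-\mu W_t,\mu W_t]$. The $k$ entries in $B_{t+1}$ have magnitude $\mu W_t$, and those in $B_t$ have magnitude at most $\mu\max(U,F)\le\mu W_t$.

Thus $S\setminus M_{t+1}$ is selected, and $|M_{t+1}|$ places remain. We claim that they all go to $B_{t+1}$. Any tie with an index of $M_{t+1}$ is won by $B_{t+1}$. For the competition with $B_t$ there are three cases.
\begin{itemize}
\item If $t=0$, then $B_1$ wins its tie with $B_0$.
\item If $t\ge1$ and $M_t\ne\emptyset$, then $F>0$, so the entries in $B_t$ have magnitude strictly below $\mu W_t$.
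\item If $t\ge1$ and $M_t=\emptyset$, then no places remain, by Lemma \ref{lem:basic}(iv).
\end{itemize}
This proves the claim, and so $S\setminus I^{t+1}=M_{t+1}$. It follows that $w^{t+1}$ equals $u_{t+1}$ on $S$, equals $\mu W_t$ at $|M_{t+1}|$ indices of $B_{t+1}$, and vanishes elsewhere. Its $\ell_1$ norm is $W_{t+1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
Part (a) was proved in Lemma \ref{lem:comp}. Lemmas \ref{lem:psd} and \ref{lem:traj} give the matrix in (b), and on that matrix $T\ge T^*$. If $T^*<\infty$, then $M_t=\emptyset$ for all $t\ge T^*$ by Lemma \ref{lem:basic}(iv), and $W_t\to0$ by Lemma \ref{lem:basic}(iii). By (a), every run on every admissible matrix then has $T\le T^*$ and converges to $x_o$. This proves (b).

For (c), Lemma \ref{lem:basic}(iii) gives $W_t\ge(c-\mu)^tk\bar a$. If $t\ge1$ and $a_k\le(c-\mu)^t\bar a$, then
\[
(1+\mu)a_k\le2c(c-\mu)^{t-1}\bar a\le2\mu W_{t-1},
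\]
so $k\in M_t$ by Lemma \ref{lem:basic}(ii). This proves the lower bound on $T^*$.

Now assume \eqref{eq:fail} and put $\widehat W=(1+\mu)a_r/(2\mu)$. Then $W_0\ge\widehat W$. Whenever $W_t\ge\widehat W$, Lemma \ref{lem:basic}(ii) gives $\{r,\dots,k\}\subseteq M_{t+1}$. Lemma \ref{lem:basic}(iii) and \eqref{eq:fail} then give
\[
W_{t+1}\ge(k-1)\mu\widehat W+a_r+\dots+a_k\ge\widehat W .
\]
Hence no $M_t$ is empty.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:limits}]
We may take $x_o\ge0$.

(a) Let $\Phi=\Sigma_{2k-1}$ and $\mu_0=1/(2k-1)$. The vector $x_o-a_k\mathbf{1}$ has the same image and the same $\ell_1$ norm as $x_o$.

For IST, suppose that $w^t\ge0$ and $w^t\ne0$, as is true at $t=0$. Then
\[
z^t(j)=x_o(j)-\mu_0(\|w^t\|_1-w^t(j))\le x_o(j)
\]
for all $j$. Since $k\ge2$, the inequality is strict for some $j\in S$. As $x^{t+1}(j)\le\max(z^t(j),0)$, we again have $w^{t+1}\ge0$ and $w^{t+1}\ne0$.

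Suppose that $w^t\to0$. For large $t$, the $k$ largest entries of $z^t$ are positive and lie in $S$, the error is supported on $S$, and $\lambda_t=\mu_0\|w^t\|_1$. Thus $w^{t+1}(i)=2\mu_0\|w^t\|_1-\mu_0w^t(i)$ for $i\in S$. Summing gives $\|w^{t+1}\|_1=\|w^t\|_1>0$, a contradiction.

(b) Take $G=\Sigma_{k-1}^T\Sigma_{k-1}$. Every $z^t$ is supported on $S$, so $x^{t+1}=z^t=x^t+Gw^t$. Since $\mathbf{1}^TG=0$, the entries of $x^t$ sum to zero for all $t$. Those of $x_o$ have a positive sum.
\end{IEEEproof}

\section{Proof of the Thresholds for Random Coefficients}\label{sec:random}

The matrix \eqref{eq:G} is not available when $k\mu$ tends to a limit above $1/2$. In that range we trap IHT on a single wrong active set. To keep the Gram matrix positive semidefinite, we correlate the columns of the smallest coefficients positively. The first lemma chooses the parameters.

\begin{lem}\label{lem:param}
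Let $X$ satisfy the assumption of Theorem \ref{thm:random}(b). For every $c>c_X$ sufficiently close to $c_X$, there are $0<b<s<s'$ with the following properties. With
\[
\eta=\min(b,s-b),\qquad\alpha=c+c\,\mathbb{P}(b<X\le s),\qquad\gamma=c\,\mathbb{P}(X\le b),
\]
we have
\begin{gather}
b+2ch(b)=s,\qquad(1-\alpha)(1+\gamma)>\alpha\gamma>0,\label{eq:p1}\\
s<\frac{2ch(s)}{1-c}<s+\eta,\qquad s<2c\big(m-2h(s')+2h(s)\big)<s+\eta.\label{eq:p2}
\end{gather}
\end{lem}

\begin{IEEEproof}
Let $s$ attain the maximum in $\Psi(c_X)$. Then $s\le2c_Xm$ and $2c_Xh(s)=(1-c_X)s>0$. For $c\ge c_X$, the equation $b+2ch(b)=s$ has a unique solution $b\in(0,s)$, which is continuous in $c$. It satisfies $h(b)>0$, so $\gamma>0$.

We first show that
\[
\Gamma:=(1-\alpha)(1+\gamma)-\alpha\gamma=1-\alpha-\gamma(2\alpha-1)
\]
is positive at $c=c_X$. This is clear if $\alpha\le1/2$, so let $\alpha>1/2$. Put $\nu=c\,\mathbb{P}(b<X\le s)$, so that $\alpha=c+\nu$ and $\gamma\le c-\nu$. We have
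\[
2\nu b\le2c\,(h(s)-h(b))=(1-c)s-(s-b)=b-cs,
\]
that is, $1-2\nu\ge cs/b$. Therefore
\[
\Gamma\ge1-c-\nu-(c-\nu)(2c+2\nu-1)=\frac{1+(1-2\nu)^2}{2}-2c^2\ge\frac{c^2}{2}\Big(\frac1{c^2}+\frac{s^2}{b^2}-4\Big).
\]
If $c<1/\sqrt3$, this is positive because $b<s$.

Suppose instead that $X$ has a nonincreasing density $\varphi$ and $c\le0.64$. Then $h(u)/u^2=\int_0^1v\varphi(uv)\,dv$ is nonincreasing in $u$, so $h(b)\ge(b/s)^2h(s)$. The equation for $b$ now gives $b/s+(1-c)(b/s)^2\le1$, which forces $b/s<0.8$. Since $0.64^{-2}+0.8^{-2}>4$, we again get $\Gamma>0$.

By continuity, \eqref{eq:p1} holds for $c$ slightly above $c_X$. The quantity $2ch(s)/(1-c)$ equals $s$ at $c_X$ and is continuous and strictly increasing in $c$. Since $\eta$ is positive and continuous in $c$, the first part of \eqref{eq:p2} also holds for such $c$.

Fix such a $c$. The function $s'\mapsto2c(m-2h(s')+2h(s))$ is continuous and equals $2cm>s$ at $s'=s$. As $s'\to\infty$ it tends to $2c(2h(s)-m)\le2ch(s)<s+\eta$. It therefore takes a value in $(s,s+\eta)$ at some $s'>s$.
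\end{IEEEproof}

\begin{lem}\label{lem:trap}
Let $c,b,s,s'$ be as in Lemma \ref{lem:param}, let $\mu=c/k$, and let $x_o$ be as in Theorem \ref{thm:random}. Almost surely, for all large $k$ there is an admissible $\Phi$ on which no $i\in S$ with $a_i\le s$ is ever active, however ties are broken.
\end{lem}

\begin{IEEEproof}
All limits below are as $k\to\infty$ and hold almost surely by the strong law of large numbers. Since $m<\infty$, we also have $a_1=o(k)$ almost surely. Define
\[
L=\{i\in S:a_i\le b\},\qquad M=\{i\in S:a_i\le s\},\qquad R=\{i\in S:s<a_i\le s'\},
\]
and let $B$ be a set of $|M|$ new indices. Choose the signs so that $x_o$ is negative on $R$ and positive on $S\setminus R$. Let $G$ be the matrix on $S\cup B$ with unit diagonal, with $G_{ij}=\mu$ for distinct $i,j\in L$, and with all other entries equal to $-\mu$.

\emph{Step 1: $G$ is positive semidefinite.} Put $n_1=k+|M|-|L|$ and $n_2=|L|$. Then $\mu n_1\to\alpha$ and $\mu n_2\to\gamma$. If $v$ has coordinate sum $\xi$ outside $L$ and $\zeta$ on $L$, then
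\begin{align*}
v^TGv&=(1+\mu)\|v_{L^c}\|_2^2+(1-\mu)\|v_L\|_2^2+2\mu\zeta^2-\mu(\xi+\zeta)^2\\
&\ge\mu\Big[\Big(\frac{1+\mu}{\mu n_1}-1\Big)\xi^2-2\xi\zeta+\Big(\frac{1-\mu}{\mu n_2}+1\Big)\zeta^2\Big].
\end{align*}
By \eqref{eq:p1}, $(\alpha^{-1}-1)(\gamma^{-1}+1)>1$. So the form in brackets is positive definite for large $k$.

\emph{Step 2: an iteration with a fixed active set.} Let $A=(S\setminus M)\cup B$, so that $|A|=k$. Consider the iteration that starts at zero and always keeps the entries of $z^t$ in $A$. For this iteration put $\theta_t=\mu\sum_jw^t(j)$. Then $w^t(j)=a_j$ for $j\in M$, and $w^{t+1}(j)=\theta_t-\mu w^t(j)$ for $j\in A$. Summing gives
\[
\theta_{t+1}=(c-\mu)\theta_t+(1+\mu)\mu\sigma(s).
\]
Since $0<c-\mu<1$, every $\theta_t$ lies between $\theta_0$ and the fixed point $\theta_\infty$ of this recursion. Moreover,
\[
\theta_0\to c\big(m-2h(s')+2h(s)\big),\qquad\theta_\infty\to\frac{ch(s)}{1-c}.
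\]
By \eqref{eq:p2}, there is $\epsilon>0$ such that, for all large $k$,
\begin{equation}\label{eq:theta}
s+\epsilon\le2\theta_t\le s+\eta\qquad\text{for all }t\ge0 .
\end{equation}
In particular $0<\theta_t\le s$. As $\mu\le1/2$, induction gives $\|w^t\|_\infty\le\max(a_1,2s)$. Thus $\mu\|w^t\|_\infty\to0$ uniformly in $t$.

\emph{Step 3: this iteration is IHT.} By \eqref{eq:p1}, $2\mu\sigma(b)\to s-b$. So \eqref{eq:z} gives, uniformly in $t$ and $j$,
\[
z^t(j)=\begin{cases}x_o(j)-\theta_t+o(1),&j\notin L,\\ a_j+s-b-\theta_t+o(1),&j\in L.\end{cases}
\]
For $j\in M$, the main term lies in $[\eta-\theta_t,\,s-\theta_t]$. Using \eqref{eq:theta}, we obtain
\begin{align*}
|z^t(j)|&\le s-\theta_t+o(1),&&j\in M,\\
|z^t(j)|&\ge\theta_t-o(1)\ge s-\theta_t+\epsilon-o(1),&&j\in B\cup R,\\
|z^t(j)|&\ge s'-\theta_t-o(1),&&j\in S\setminus(M\cup R).
\end{align*}
For large $k$ and all $t$, every entry in $A$ is therefore strictly larger in magnitude than every entry outside $A$. By induction on $t$, IHT coincides with the iteration of Step 2, and $I^t=A$ for all $t\ge1$.
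\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:random}]
(a) Let $H$ be the distribution function of $X$, and $H_k$ the empirical distribution function of $X_1,\dots,X_k$. Integration by parts gives
\[
\frac{h(s)}{s}=H(s)-\frac1s\int_0^sH(u)\,du,\qquad\frac{\sigma(s)}{ks}=H_k(s)-\frac1s\int_0^sH_k(u)\,du .
\]
These differ by at most $2\|H_k-H\|_\infty$, which tends to zero almost surely by the Glivenko--Cantelli theorem. Fix $c'\in(c_\infty,c_X)$. Almost surely, for large $k$ we have $k\mu\le c'$ and $2\mu\|x_o\|_1\le2c'm$. Then $\kappa\le\sup_{0<s\le2c'm}\sigma(s)/s$, and so
\[
\limsup_{k\to\infty}\,(k+2\kappa)\mu\le\Psi(c')<1 .
\]
Theorem \ref{thm:main} applies.

(b) Choose $c\in(c_X,c_\infty)$ as in Lemma \ref{lem:param}. For large $k$ we have $c/k\le\mu_k$, so the matrix of Lemma \ref{lem:trap} is admissible. The fraction of $S$ that is never active tends to $\mathbb{P}(X\le s)>0$.

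It remains to verify the table. Rescaling $X$ does not change $c_X$. If $h(s)/s$ is nondecreasing on $(0,2cm]$, then $\Psi(c)=c+h(2cm)/m$.
\begin{itemize}
\item Gaussian: $m=\sqrt{2/\pi}$ and $h(s)=m(1-e^{-s^2/2})$. The derivative of $h(s)/s$ has the sign of $1+s^2-e^{s^2/2}$, which is positive on $(0,1]$. The root of $c=e^{-4c^2/\pi}$ has $2cm<1$, so it equals $c_X$.
\item Uniform: $m=1/2$ and $h(s)=s^2/2$ on $(0,1]$. So $\Psi(c)=c+c^2$ for $c\le1$.
\item Laplace: $m=1$ and $h(s)=1-(1+s)e^{-s}$. The derivative of $h(s)/s$ has the sign of $1+s+s^2-e^s$, which is positive on $(0,3/2]$. The root of $c=(1+2c)e^{-2c}$ has $2cm<3/2$, so it equals $c_X$.
\end{itemize}
In each case $X$ has a nonincreasing density and $c_X<0.64$, so (b) applies.
\end{IEEEproof}

\section{Discussion and Comparison With Other Work}\label{sec:disc}

The coherence analysis of this thresholding policy began with Maleki \cite{Ma09}. Zeng, Lin and Xu \cite{ZeLiXu14} relaxed the condition for IHT to $k\mu<1/3$, with an iteration count that is still at least $k$. Both proofs recruit the coefficients one at a time.

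Wang et al.\ \cite{WaZe15} proved the global bound \eqref{eq:wang}, and the analogous bound for IST under $2k\mu<1$. Their tables list the conditions as $(3k-1)\mu<1$ and $(2k-1)\mu<1$. Theorem \ref{thm:main} contains either form of their range for IHT. The bound \eqref{eq:wang} also yields an identification time without a term proportional to $k$, but there $\log(\bar a/a_k)$ is multiplied by $1/\log(1/(3k\mu))$, which diverges as $k\mu\to1/3$. At $k\mu=1/3.1$ this multiplier is about $30.5$, against $0.88$ in \eqref{eq:time}.

The restricted isometry condition $\delta_{3k}<(\sqrt5-1)/2$ of \cite{ZhLu20} gives only $k\mu\lesssim0.21$ through $\delta_{3k}\le(3k-1)\mu$. Jiao, Jin and Lu \cite{JiJiLu17} give coherence guarantees for a different algorithm, whose threshold follows a prescribed decreasing path.

The closest work in spirit is that of Herzet, Dr\'emeau and Soussen \cite{HeDrSo16}. They showed that decay of the coefficients relaxes the coherence condition of OMP and orthogonal least squares towards $k\mu<1$. Their conditions involve ratios of consecutive coefficients, and their analysis shows that no wrong column is ever selected. IHT does select wrong columns, so our analysis has to track their effect.

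Several ingredients come from elsewhere. Passing between the $\ell_1$ norm of $w^t$ and the $\ell_\infty$ norm of $z^t-x_o$ is the method of \cite{WaZe15}. Balancing false entries against missed ones is standard in the analysis of hard thresholding. The ratios in $\kappa$ are $\ell_1/\ell_\infty$ densities, in the sense of Studer \cite{St15}, of the tails of $x_o$. Equiangular Gram matrices are the usual extremal examples for coherence conditions \cite{CaWaXu10,HeDrSo16}. Describing a thresholding algorithm by a matrix-free recursion recalls the state evolution of \cite{DoMaMo09}, which concerns random matrices. To our knowledge, the recursion \eqref{eq:rec}, its exactness, the product estimate of Lemma \ref{lem:scalar} and the thresholds of Theorem \ref{thm:random} are new.

Some dependence on the signal is unavoidable beyond $k\mu\approx1/3$. If $a_2=\dots=a_k$ and $a_1$ is large enough, then \eqref{eq:fail} holds with $r=2$ once $k\mu\ge1/3+O(1/k)$. This also shows that coherence does not rank the algorithms independently of the signal. On that example, IHT tolerates less coherence than $\ell_1$ minimization and IST. On Gaussian, uniform, Laplace or geometrically decaying coefficients it tolerates strictly more when $k$ is large. These comparisons concern the worst admissible matrix, and say nothing about average performance on random matrices.

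\section{Conclusion}\label{sec:concl}

For $k\mu\le1/2$ we determined, for every signal, the exact worst-case error of IHT at each iteration and the exact worst-case identification time. The resulting guarantee $(k+2\kappa)\mu<1$ remains valid up to $k\mu\approx1$, and it is asymptotically sharp for Gaussian, uniform and Laplace coefficients. We assumed noiseless data and known sparsity. We have not determined the exact worst case for arbitrary magnitudes when $1/2<k\mu<1$, where positive semidefiniteness of the Gram matrix restricts our constructions.

\end{document}
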